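# Search Stability on Finite Graphs under Resampled Noise of Unknown Law. What Does Ignorance Cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

A searcher knows a finite graph and a target vertex. At every step it sees fresh weights on the incident edges. Each is a known prior weight, at least 1, plus an independent nonnegative perturbation. All perturbations have the same unknown law. We determine how much the searcher loses on a single trip against the best searcher that knows this law.

Let $\mathbb W^*$ be the optimal mean route weight from the worst source. Let $\kappa$ be the ratio of the largest to the smallest mean weight of a greedy step. If these means are supplied within a factor of two, one algorithm achieves mean weight $O(\mathbb W^*(1+\log\kappa))$ on every graph and for every law. The logarithm is necessary in the worst case. On a regular graph with equal priors, one number is supplied and the loss is an absolute constant factor.

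If nothing is supplied, the loss in mean can be exponential in the degree, even on regular graphs. Nevertheless, for unit priors and degrees at least two, weight $O(\mathbb W^*\log 2\mathbb W^*)$ is achievable with any fixed probability below one. On regular graphs this improves to $O(\mathbb W^*)$.

## I. Introduction

Picture a courier on a first day in an unfamiliar city. The courier has a street map and can see the congestion on each road leaving the current junction, but has no statistics about the traffic. Following the shortest route may lead into every jam along it. Always taking the clearest road leads nowhere in particular. The right compromise depends on how frequent and severe the jams are, and this has to be learned on the way.

Ananev and Khlyupin [1] compared the two extreme strategies on graphs whose edge weights are redrawn at every step. Their D-searcher follows the prior shortest path, and their G-searcher takes the lightest incident edge. They found that either can win, depending on the graph and the noise. Their conclusion raises the problem of finding the most stable algorithm across uncertain environments and graph structures. We take stability to mean that one algorithm stays close to the best possible searcher under every noise law.

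When the law is known, this is a shortest path problem with recourse [2, 3], also called the Canadian traveller problem with resampling [4], and dynamic programming solves it. Unknown environments have mostly been studied over repeated trips. Regret bounds for stochastic shortest paths [5, 6] use the same worst-source quantity $\mathbb W^*$ as we do. The closest work is that of Merlis [7], whose agents see the current rewards before acting and plan with empirical distributions. These results allow different unknown parameters at each state. Their bounds assume bounded costs or rewards and grow with the number of states, so they do not give the guarantee sought here. Guo et al. [8] bound the sample size needed to plan with a product of empirical laws, with the samples given in advance. Dughmi et al. [9] compare an adaptive policy with a distribution-aware one in a search problem without a graph.

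In our setting every observation is paid for by a move. We construct a searcher whose loss has no dependence on the size of the graph. Given only rough values of the mean greedy step weights, it loses a factor $O(1+\log\kappa)$ against the worst-source optimum (Theorem 1). No searcher does better in general (Theorem 4). Theorems 2 and 3 describe what remains possible when even these values are withheld.

The main tool is an estimate for planning from samples that is uniform in the vertex degrees and has no logarithmic loss. It lets the searcher learn the noise one scale at a time.

## II. Search Models under Unknown Uncertainty

Let $G=(V,E)$ be a finite connected graph with target $t$, and let $c_x$ be the degree of $x$. At a vertex $x\ne t$ the searcher sees the weights
$$w_e=w^p_e+\xi_e$$
of the incident edges and must cross one of them. The priors $w^p_e\ge1$ are known. The variables $\xi_e\ge0$ are independent across edges and steps, with distribution function $F$. A searcher may use $G$, $t$, the priors, its whole history and its own randomness. Its route weight is the total weight crossed before reaching $t$.

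Throughout, $C$ denotes absolute constants that may change from line to line.

### A. Optimal searcher

Let $\mathbb W^*_x$ be the infimum of the mean route weight from $x$ over all searchers, including those designed for $F$. Put $\mathbb W^*=\max_x\mathbb W^*_x$. We assume $\mathbb W^*<\infty$ and make no other assumption on $F$. Conditioning on the first step gives
$$\mathbb W^*_x\ \ge\ \mathbb E\min_{e=xy}\,(w_e+\mathbb W^*_y),\qquad x\neq t. \tag{1}$$

Let $M_x$ be the least weight seen at $x$. Then $\mu(x)=\mathbb EM_x$ is the mean weight of a greedy step. With extrema taken over $x\ne t$, set $\kappa=\mu_{\max}/\mu_{\min}$. Since $1\le\mu(x)\le\mathbb W^*$, we have $\kappa\le\mathbb W^*$.

### B. Planning from a table of observations

Fix a *budget* $B$ and a *floor* $0<a\le B$. Define
$$\xi^a=\min(\max(\xi,a),B),\qquad \varphi(b)=100B\log(1+b/B).$$
A *table* is a finite list of noise values. Write $\hat{\mathbb E}$ for expectation when the $\xi_e$ are independent uniform draws from the table. Call the table *good for the floor $a$* if, for every $d$ and all $b_1,\dots,b_d\in[0,3B]$,
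$$\hat{\mathbb E}\min_{e\le d}\big(\varphi(b_e)+\xi_e^a\big)\ \le\ \varphi\Big(\mathbb E\min_{e\le d}(b_e+\xi_e^a)\Big), \tag{2}$$
and the same holds with $\mathbb E$ and $\hat{\mathbb E}$ exchanged. Otherwise call it *bad*.

**Lemma 1.** If $F(a)>0$, a table of $N$ independent draws from $F$ is bad with probability at most $1300B/(NaF(a))$.

Thus a table is reliable once it is expected to contain a large multiple of $B/a$ values that are at most $a$. The proof is in Supplement S1.

Given a *toll* $\tau:V\setminus\{t\}\to[0,B/2]$, define for $f:V\to[0,B]$ and $x\ne t$
$$Tf(x)=\mathbb E\min_{e=xy}\big(\tau(x)+\min(w_e^p,B)+\xi^a_e+f(y)\big).$$
Define $\hat T$ in the same way with $\hat{\mathbb E}$. For a good table and $\rho\ge0$,
$$Tf(x)\le f(x)+\rho c_x\quad\Longrightarrow\quad \hat T(\varphi\circ f)(x)\le\varphi(f(x))+100\rho c_x, \tag{3}$$
and likewise with $T$ and $\hat T$ exchanged. To see this, apply (2) with $b_e=\tau(x)+\min(w_e^p,B)+f(y)$. Then use $\varphi'\ge1$ on $[0,3B]$ on the left and $\varphi'\le100$ on the right.

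### C. P-searcher

The P-searcher is a greedy searcher corrected by a potential $U:V\to[0,B/2]$. It crosses an edge $e=xy$ minimizing $w_e+U(y)$. For its own accounting it assigns to this step the *charge*
$$\tau(x)+\min(w_e,B/2)\ \le\ B.$$
The rule ensures $w_e\le M_x+B/2$, so
$$w_e\le M_x+\min(w_e,B/2). \tag{4}$$

The search is divided into *epochs*. An epoch has a toll $\tau$ and powers of two $1\le a^-\le a^+\le B$, with $B\ge2$. Its floors are the $\Lambda=1+\log_2(a^+/a^-)$ powers of two from $a^-$ to $a^+$. It begins with an empty store of tables and consists of $8\Lambda$ *rounds*, unless $t$ is reached earlier. A round proceeds as follows.

1. If the store is empty, set $U=0$ and $a'=a^+$.
2. Otherwise remove a stored table with the smallest floor $a$, and set $a'=a/2$. Find the least $\hat\rho\ge0$ for which some $f:V\to[0,B/200]$ satisfies
$$\hat Tf(x)\le f(x)+\hat\rho c_x\quad\text{for all }x\ne t.$$
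The minimum exists by compactness. Set $U=\varphi\circ f$, which is at most $B/2$.
3. Walk with the potential $U$, listing all noise values seen in this round. At each vertex, read the edges in a fixed order.
4. If $a'\ge a^-$, put $k=10^6B/a'$. Let $N$ be the position in the list of the $k$th value that is at most $a'$. Once $3N$ values have been seen, store the second and third groups of $N$ values as two tables with floor $a'$. The round ends and is *completed*.
5. If the round's charge exceeds $10^{14}B$ before completion or arrival at $t$, the round ends and is *exhausted*.

The number $\hat\rho$ acts as a subsidy per observed value. Minimizing it selects a walk that either reaches the target or collects observations cheaply. The total charge of an epoch is always at most $C\Lambda B$.

### D. Success probability for the P-searcher

Call the parameters of a round *adequate* if
$$B\ge10^5\,\mathbb W^*,\qquad a^-\le\mu_{\min},$$
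and, for every $x\ne t$,
$$\tau(x)\le\min(\mu(x),a^+),\qquad \mathbb E\min(M_x,B)\le a^+/2 .$$

**Lemma 2.** Condition on the history before a round.

(a) The expected number of bad tables stored in the round is at most $0.006$.

(b) If the parameters are adequate, and the round starts with an empty store or uses a good table, it is exhausted with probability at most $0.001$.

*Proof.* Regard the values read in the round as the beginning of an infinite independent sequence.

(a) If $a'<a^-$ or $F(a')=0$, nothing is stored. Otherwise Chebyshev's inequality for a binomial variable gives $\mathbb P(NF(a')<k/2)\le2/k\le2\cdot10^{-6}$. Given $N$, each of the next two groups consists of $N$ fresh draws. When $NF(a')\ge k/2$, Lemma 1 shows that each is bad with probability at most $2600\cdot10^{-6}$. Adding these bounds proves (a).

(b) Put $\rho=2a'F(a')$ if $a'\ge a^-$, and $\rho=0$ otherwise. We claim that each step from $x$, with random endpoint $y$, satisfies
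$$\mathbb E[\text{charge}+U(y)]\le U(x)+\min(10^4\rho c_x,\,2B). \tag{5}$$
The bound with $2B$ is immediate, so consider the other one.

With an empty store, adequacy gives $c_xF(a^+)\ge\mathbb P(M_x\le a^+)\ge1/2$. The mean charge is at most $3a^+/2\le3a^+F(a^+)c_x$, and (5) follows.

Now suppose the round uses a good table with floor $a$. Let $e=xy$ be the random minimizer in (1). Then
$$\tau(x)\le\mu(x)\le\mathbb Ew_e,\qquad \min(w^p_e,B)+\xi^a_e\le2w_e+a\mathbf 1\{\xi_e\le a/2\}.$$
For $f^*(x)=4\mathbb W^*_x$ this yields
$$Tf^*(x)\le\mathbb E[3w_e+4\mathbb W^*_y]+a\,\mathbb P(\xi_e\le a/2).$$
The last term is at most $aF(a/2)c_x$. If $a=a^-$, it is also at most $\mu(x)\le\mathbb Ew_e$. In either case, (1) gives $Tf^*(x)\le f^*(x)+\rho c_x$.

Since $\varphi\circ f^*\le400\mathbb W^*\le B/200$, implication (3) shows that $\hat\rho\le100\rho$. Applying (3) in the other direction gives
$$TU(x)\le U(x)+10^4\rho c_x .$$
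Finally, the edge $e=xy$ actually crossed satisfies, for every incident edge $e'=xy'$,
$$\min(w_e,B/2)+U(y)\le\min(w^p_{e'},B)+\xi^a_{e'}+U(y').$$
Indeed, the right side is at least $w_{e'}+U(y')$ unless $w^p_{e'}$ or $\xi_{e'}$ exceeds $B$, in which case it is at least $B$. This proves (5).

Remove the charge limit and sum (5) over the round, first truncating at a fixed number of steps and then using monotone convergence. If $\rho>0$, all steps except the last read fewer than $3N$ values in total, and $\mathbb EN=k/F(a')$. The expected charge is therefore at most
$$B/2+2B+3\cdot10^4\rho\,\mathbb EN\le10^{11}B .$$
If $\rho=0$, it is at most $B/2$. Markov's inequality proves (b). ∎

The next lemma allows two modifications needed in Supplement S2. The toll may change between rounds according to the history. Also, up to $2\Lambda$ rounds may be *interrupted*, meaning stopped early with nothing stored.

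**Lemma 3.** Conditionally on the history before an epoch, the probability that all its $8\Lambda$ rounds are played with adequate parameters without reaching $t$ is at most $1/4$.

*Proof.* New tables have a smaller floor than every table still in the store. Hence the store holds at most two tables per floor, and at most $2\Lambda$ in all. A completed round increases its size by at least one. Any other round decreases it by at most one.

On the event in question, at most $5\Lambda$ rounds are therefore completed, so at least $\Lambda$ are exhausted. Each exhausted round either uses a bad table or is a failure covered by Lemma 2(b). Tables are used only once, so the expected number of rounds of these two kinds is at most $8\Lambda\cdot0.007$. Apply Markov's inequality. ∎

Keeping a spare table at each floor is in the spirit of backtracking in computation with noisy information [10].

## III. Results

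### A. Arbitrary networks

**Theorem 1.** There is an algorithm with the following property. For every graph, target, priors and law, if it is given numbers $\tau(x)\in[\mu(x)/2,\mu(x)]$ for $x\ne t$, its mean route weight from every source is at most
$$C\,\mathbb W^*(1+\log\kappa).$$

*Proof.* Since $\mu\ge1$, we may assume $\tau\ge1$. Let $a^-$ be the largest power of two not exceeding $\min\tau$. Let $a^+$ be the smallest power of two that is at least $4\max\tau$. Then $\Lambda\le6+\log_2\kappa$ and $a^+\le8\mathbb W^*$.

Use the standard doubling schedule, running epochs with $B=2a^+,4a^+,8a^+,\dots$. The parameters are adequate once $B\ge10^5\mathbb W^*$. From then on each epoch fails with conditional probability at most $1/4$, while the budget only doubles. The expected total charge is thus at most $C\Lambda\mathbb W^*$.

The conditional mean of $M_x$ at each step is $\mu(x)\le2\tau(x)$. By (4), the mean route weight is at most twice the expected total charge. ∎

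### B. Regular graphs

On a $c$-regular graph with unit priors, $\mu(x)$ does not depend on $x$, so $\kappa=1$. Given this one number within a factor of two, the P-searcher is within an absolute constant of the worst-source optimum.

Consider the law studied in [1], where $\xi=u$ with probability $p$ and $\xi=0$ otherwise. Suppose $p<1/2$, and let $L$ be the largest distance to $t$. One possible searcher takes a fixed edge toward $t$ when that edge is unperturbed, and a lightest edge otherwise. It pays $1+up^c$ per step on average, and its distance to $t$ falls by at least $1-2p$ per step on average. Theorem 1 therefore gives the following worst-source comparison.

| Searcher | Mean route weight |
|---|---|
| D | $L(1+up)$ |
| G | at least $(\lvert V\rvert-1)(1+up^c)$ |
| P | at most $CL(1+up^c)/(1-2p)$ |

The second row holds because the G-searcher performs a simple random walk, whose mean return time to $t$ is $|V|$. For $p=1/3$ and $u=3^c$, the P-searcher pays $O(L)$. The other two pay at least $3^{c-1}L$ and $2(|V|-1)$.

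### C. Search with no information about the law

The supplied numbers can be dispensed with if a small probability of failure is accepted.

**Theorem 2.** Suppose the priors equal 1 and all vertices other than $t$ have degree at least two. For each $\eta\in(0,1)$ there is a searcher, knowing only $G$, $t$ and $\eta$, such that for every law and source its route weight is at most
$$C_\eta\mathbb W^*\log(2\mathbb W^*)$$
with probability at least $1-\eta$. If $G$ is regular, the bound is $C_\eta\mathbb W^*$. The constant $C_\eta$ depends only on $\eta$.

The proof is in Supplement S2. The corresponding statement about means is false, because an event too rare to be observed can dominate the mean.

**Theorem 3.** For each $c\ge7$ there is a $c$-regular graph with unit priors, a source and a target with the following property. Every searcher given no information about the law has, for some law with at most three values, mean route weight at least $\dfrac{(3/2)^{c/2}}{20c}\,\mathbb W^*$.

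*Proof.* Put $u=(3/2)^c$ and $H=\lceil\log_2\sqrt u\rceil$, so $3\le H\le c$. Take the ball of radius $H$ around $t$ in the $c$-regular tree. Split its $c(c-1)^{H-1}$ leaves into groups of $c$ and make each group a clique. The resulting graph is $c$-regular. The source has depth $H$.

Under the first law, an edge has weight 1 with probability $1/3$ and weight $u$ otherwise. Consider taking the parent edge when it has weight 1, and a lightest edge otherwise. This costs at most 2 per step on average and decreases the depth with probability at least $1/3$. The function of depth that vanishes at $0$ and increases by $3(2^{H-j+1}-1)$ from $j-1$ to $j$ has drift at most $-1$. Hence $\mathbb W^*\le12\cdot2^H$.

For an arbitrary searcher, consider the process $2^{H-\text{depth}}$, set to zero once weight $u$ is paid. Its drift is nonpositive at depths below $H$ and at most $1/3$ at depth $H$. The probability of reaching $t$ within $2^H$ steps without paying $u$ is therefore at most $2^{-H}+1/3<1/2$.

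If the searcher pays $u$ with probability at least $1/4$, its ratio to $\mathbb W^*$ is at least $u/(48\cdot2^H)\ge\sqrt u/96$, which suffices. Otherwise it takes more than $2^H$ steps with probability at least $1/4$.

In that case, modify the law by replacing each weight, with probability $\varepsilon$, by $\varepsilon^{-c-1}$. For small $\varepsilon$ the searcher still takes more than $2^H$ steps with probability at least $1/5$. Now $\mu\ge1/\varepsilon$, so its mean route weight is at least $2^H/(5\varepsilon)$.

A competitor takes the parent edge unless its weight was replaced, and a lightest edge otherwise. For small $\varepsilon$ it needs at most $2H$ steps on average, each of mean weight at most $2/\varepsilon$. The ratio is at least $2^H/(20H)\ge\sqrt u/(20c)$. ∎

### D. Networks with widely spread degrees

The logarithms in Theorems 1 and 2 cannot be improved.

**Theorem 4.** For each $\eta\in(0,1)$ there is $c_\eta>0$ such that the following holds for every $n\ge2$. There are a graph with unit priors and minimum degree at least two, a source, a target, a function $\tau$, and a finite family of bounded laws such that:

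- every law in the family satisfies $\mu/2\le\tau\le\mu$ and $\kappa\le\mathbb W^*\le2^{16n}$;
- every searcher, even one given $\tau$ and the family, has route weight at least $c_\eta n\mathbb W^*$ with probability at least $1-\eta$ under some law in the family.

*Proof.* We use an integer $Z\to\infty$, with $n$ fixed.

*The laws.* Let $2^{\nu(i)}$ be the largest power of two dividing $i$. Define
$$R_i=64^{\nu(i)},\qquad b_n=1,\qquad b_{i-1}=R_i^2b_i,\qquad B=n^2b_0 .$$
Since $\sum_{i\le n}\nu(i)\le n$, we have $B\le2^{14n}$. Put $d_{i,0}=R_ib_i$ and $d_{i,1}=b_i$.

An *atom of index $j$* is a weight assigned probability $Z^{1/2-j}$. For $\sigma\in\{0,1\}^n$, the weight law has:

- an atom $b_i$ of index $3i+1$, for $0\le i\le n$;
- an atom $d_{i,\sigma_i}$ of index $3i-1+\sigma_i$, for $1\le i\le n$;
- all remaining mass at $B$.

A *bundle of width $j$* consists of $\Theta(Z^j)$ edges at one vertex. With probability $1-o(1)$ its least weight equals its *nominal weight*, the least atom of index at most $j$. A single edge has nominal weight $B$. A bundle of width $3i+1$ has nominal weight $b_i$. For $\gamma\in\{0,1\}$, a bundle of width $3i-1+\gamma$ has nominal weight $d_{i,\gamma}$ if $\gamma=\sigma_i$, and $R_id_{i,\gamma}$ otherwise.

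*The graph.* A *corridor* of width $j$ and length $\ell$ is a complete $Z^j$-ary tree of depth $\ell$. Whatever follows a corridor is copied separately at each of its leaves.

A *hub of rank $p\le n$* has one *route* for each word $(\gamma_p,\dots,\gamma_n)$ of bits. For $i=p,\dots,n$ in order, stage $i$ of this route consists of two corridors:

- a *buffer* of width $3i-2$ and length $n$;
- a *test of type $\gamma_i$*, of width $3i-1+\gamma_i$ and length $\big\lceil B/\big((i-p+1)^2d_{i,\gamma_i}\big)\big\rceil$.

Each end of the route is a *terminal*, joined to $t$ by one edge. Every non-leaf vertex of a stage $i$ test also has one *exit* edge to a new hub of rank $i+1$, or to a new terminal if $i=n$. In addition it carries $Z^{3i+1}$ pendant triangles. The source is a hub of rank 1. Apart from $t$ and the triangles, the graph is a tree rooted at the source.

As $Z\to\infty$, the mean $\mu(x)$ tends to $b_i$ at non-leaf vertices of stage $i$ tests. It tends to $b_{i-1}$ at non-leaf vertices of stage $i$ buffers, including hubs, and to $B$ elsewhere. These limits do not depend on $\sigma$. We take $\tau$ to be $0.9$ times the limit.

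*The informed searcher.* From any vertex, a hub or a terminal can be reached at nominal weight at most $2B$. From a hub, follow the route matching $\sigma$, always using the lightest edge of the next bundle. The buffers cost at most $n^2b_0=B$. The tests cost at most $\sum_jB/j^2+nb_0\le3B$, and the last edge costs at most $B$. Thus $\mathbb W^*\le8B\le2^{16n}$ for large $Z$.

*The uninformed searcher.* Choose $\sigma$ uniformly and consider the first $nB$ steps. Until a stage $i$ test is first visited, all degrees encountered are $O(Z^{3i-2})$. The atom depending on $\sigma_i$ has probability at most $Z^{3/2-3i}$. So, with an error $o(1)$ in probability, we may replace this atom by $B$ until that first visit.

In this modified process, let $\omega_i=1$ if the first stage $i$ test visited has type different from $\sigma_i$, and $\omega_i=0$ otherwise. Use a fresh fair coin if no such test is visited. The history before the visit is independent of $\sigma_i$, even jointly with $\sigma_1,\dots,\sigma_{i-1}$. Hence the $\omega_i$ are independent fair bits.

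With probability $1-o(1)$, no edge seen in these steps is lighter than the nominal weight of its bundle. Work on this event, and suppose the route weight is below $nB$. Each step toward the root costs $B$, so the searcher never climbs back through a whole buffer. Consequently, on the tree path from the source to its final terminal, the stage $i$ test has the same type as the first stage $i$ test visited. Every edge of this path was crossed away from the root.

The hubs on the path split $\{1,\dots,n\}$ into intervals. An interval $\{p,\dots,p+h-1\}$ ends with a single edge and contains complete tests at its first $h-1$ stages. Its weight is at least
$$B\Big(1+h^{-2}\sum_{i=p}^{p+h-2}\omega_iR_i\Big). \tag{6}$$

Call any interval of length $h\ge h_0$ *lucky* if none of its first $h-1$ positions has both $\omega_i=1$ and $R_i\ge h^3$. We have $R_i\ge h^3$ whenever $i$ is divisible by the least power of two that is at least $\sqrt h$. There are at least $\sqrt h/2-2$ such positions, so the interval is lucky with probability at most $4\cdot2^{-\sqrt h/2}$.

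The expected number of positions covered by lucky intervals is at most $n\sum_{h\ge h_0}4h\,2^{-\sqrt h/2}$. Choose $h_0=h_0(\eta)$ so that this is at most $\eta n/4$. With probability at least $1-\eta/2$, lucky intervals cover at most $n/2$ positions. By (6), every other interval of the path has weight at least $Bh/h_0$. The total is then at least $nB/(2h_0)$.

The same lower bound is trivial when the route weight is at least $nB$. Averaging over $\sigma$ and taking $Z$ large proves the theorem with $c_\eta=1/(16h_0)$. ∎

## IV. Discussion

### A. The role of the worst source

The benchmark $\mathbb W^*$ cannot be replaced by the optimum $\mathbb W^*_s$ from the actual source $s$. In the last construction, keep a single stage with $R_1=n$, $b_1=1$, $B=n^4$ and buffers of length $n$, and delete the exits. Then $\mathbb W^*_s=O(B)$ and $\kappa\le B$. A searcher enters the wrong test with probability $1/2-o(1)$, and must then pay $nB$ whether it continues or returns. Against a fixed source, the loss can therefore be polynomial in $\kappa$.

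### B. Two obstacles to stability

Theorems 3 and 4 expose different difficulties. The first is a rare, very large weight that cannot be detected during the trip. Supplying the mean greedy step weights removes it. The second arises when vertices of high degree reveal parts of the law that are invisible elsewhere. The searcher must then commit to routes before it can evaluate them, and supplying the means does not help.

The graphs of Theorem 4 have very large degrees. We do not know the exact loss on the scale-free and real networks simulated in [1]. Our constants are far from practical, and we have counted route weight but not computing time.

## V. Conclusion

For independently resampled noise with a common law, one searcher can stay close to the worst-source optimum on all finite graphs. Given the mean greedy step weights within a factor of two, the best possible worst-case loss is of order $1+\log\kappa$. It is constant on regular graphs with equal priors. Without these numbers, the loss in mean can be exponential in the degree. For unit priors and degrees at least two, a logarithmic loss, and a constant loss on regular graphs, still hold with any fixed probability below one.

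---

# Supplemental Materials

## S1. Reliability of a table

We prove Lemma 1. The argument uses comparison by integrated quantiles [11], the representation of a decision rule as an ordered list (as in [7]), and the Donsker–Varadhan inequality
$$\mathbb E'X\le \mathrm{KL}(\mathbb P'\|\mathbb P'')+\log\mathbb E''e^X .$$

**Blocks.** Let $Q$ be the quantile function of $\xi^a$, and put $m(u)=\int_0^uQ$ and $q=F(a)$. Then $m(q)=aq$. Choose an integer $k\ge0$ with
$$m_0=2^{-k}m(1)\in[aq,2aq).$$
Define $u_{-1}=0$, and define $u_i$ by $m(u_i)=2^im_0$ for $0\le i\le k$. Block $i$ is the interval $(u_{i-1},u_i]$. Let $p_i$ be its length, $g_i$ the integral of $Q$ over it, and $v_i=g_i/p_i$.

The $v_i$ are nondecreasing and at most $B$. Since $u_0\ge q$, we have $v_0\le2a$. Also $g_0=m_0$ and $g_i=2^{i-1}m_0$ for $i\ge1$, so
$$\sum_i1/g_i\le3/(aq).$$

Represent the clipped table entries as values of $Q$ at $N$ independent uniform points. Let $\hat p_i$ be the fraction of points in block $i$, and let $\hat g_i$ be the sum of their values divided by $N$. By Chebyshev's inequality, each of the conditions
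$$\hat p_i/p_i\in[\tfrac12,\tfrac32],\qquad \hat g_i/g_i\in[\tfrac12,\tfrac32] \tag{S1}$$
fails with probability at most $4B/(Ng_i)$.

For $i<k$, put $r_i=\sum_{j>i}p_j$, $\hat r_i=\sum_{j>i}\hat p_j$ and $\Delta_i=\hat p_i/p_i-\hat r_i/r_i$. Then $\mathbb E\Delta_i^2=(1/p_i+1/r_i)/N$. By Markov's inequality, the condition
$$\frac{4r_i\Delta_i^2}{p_i+r_i}\le\frac{v_i}{100B} \tag{S2}$$
fails with probability at most $400B/(Ng_i)$.

All these conditions hold except with probability $1224B/(Naq)$. Fix a table satisfying them. We show that it is good.

**Three comparisons.** Under either the true or the empirical law, a draw $\xi^a$ comes with a block label $I$. First, (S1) gives, under either law,
$$\mathbb E[\xi^a\mid I]\le3v_I. \tag{S3}$$

Second, under either law and for every real $\theta$,
$$\mathbb E\min(v_I/6,\theta)\le\mathbb E\min(\xi^a,\theta). \tag{S4}$$
To prove this, write $m_X$ for the integrated quantile function of $X$, so that
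$$\mathbb E\min(X,\theta)=\min_{0\le u\le1}\big(m_X(u)+\theta(1-u)\big).$$
It suffices to show $m_{v_I}\le6m_{\xi^a}$. On the quantile range with label 0, this follows from $v_0\le2a$ and $\xi^a\ge a$. On the range with label $i\ge1$, condition (S1) gives $m_{v_I}\le\frac32\,2^im_0$ and $m_{\xi^a}\ge\frac12\,2^{i-1}m_0$.

Third, define $h_i=p_i/(p_i+r_i)$ and $\hat h_i=\hat p_i/(\hat p_i+\hat r_i)$, with $h_k=\hat h_k=1$. Dropping the index $i<k$,
$$\hat h-h=\frac{pr\Delta}{(p+r)(\hat p+\hat r)}.$$
The Bernoulli relative entropy satisfies $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$. Hence
$$\frac{\mathrm{kl}(\hat h,h)}{\hat h}\le\frac{pr\Delta^2}{\hat p(\hat p+\hat r)},\qquad \frac{\mathrm{kl}(h,\hat h)}{h}\le\frac{pr^2\Delta^2}{(p+r)\hat p\hat r}.$$
By (S1) and (S2), for every $i\le k$,
$$\max\Big(\frac{\mathrm{kl}(\hat h_i,h_i)}{\hat h_i},\ \frac{\mathrm{kl}(h_i,\hat h_i)}{h_i}\Big)\le\frac{v_i}{100B}. \tag{S5}$$

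**Revealing only the chosen edge.** Let $\mathbb P'$ and $\mathbb P''$ be the true and empirical product laws, in either order, with corresponding numbers $h_i'$ and $h_i''$. Fix $b_1,\dots,b_d\in[0,3B]$.

List the pairs $(e,i)$ in increasing order of $b_e+v_i/6$, breaking ties first by $i$ and then by $e$. Ask in this order whether $I_e=i$, and stop at the first positive answer. Let $Y$ be the edge found, and put
$$Z=b_Y+v_{I_Y}/6=\min_e(b_e+v_{I_e}/6).$$

When the question $(e,i)$ is asked, the answer is positive with conditional probability $h_i'$ under $\mathbb P'$ and $h_i''$ under $\mathbb P''$. By the chain rule and (S5), the relative entropy between the two laws of the answer sequence is
$$\sum_{e,i}\mathbb P'(\text{stop at }(e,i))\,\frac{\mathrm{kl}(h'_i,h''_i)}{h_i'}\le\frac{\mathbb E'v_{I_Y}}{100B}.$$
This bound does not involve the number $d$ of edges. The Donsker–Varadhan inequality with $X=\log(1+Z/B)$ now gives
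$$\mathbb E'\varphi(Z)\le\mathbb E'v_{I_Y}+\varphi(\mathbb E''Z).$$

We have $Z\le19B/6$, and $\varphi'\ge24$ on $[0,19B/6]$. Therefore $\varphi(Z)\ge\varphi(b_Y)+4v_{I_Y}$. Since $Y$ depends only on the labels, (S3) yields
$$\mathbb E'\min_e\big(\varphi(b_e)+\xi^a_e\big)\le\mathbb E'\big[\varphi(b_Y)+3v_{I_Y}\big]\le\varphi(\mathbb E''Z).$$
Applying (S4) to one coordinate at a time gives $\mathbb E''Z\le\mathbb E''\min_e(b_e+\xi^a_e)$. This proves (2) in both directions. ∎

## S2. Search algorithms with estimated tolls

We prove Theorem 2. Let $n_0$ be a large power of two depending only on $\eta$. The index $m$ ranges over powers of two that are at least $n_0$.

**Estimating the toll.** Let $\delta\ge2$ be the least degree outside $t$, and put $k=\lfloor\delta/2\rfloor$. Let $Y_j$ be the least weight among the first $k$ edges seen at step $j$. Extend this sequence by independent copies after the search ends.

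Write $s(w)=\mathbb P(Y_1>w)$, $y=\sqrt s$ and $r_x=2c_x/k$. Then
$$\mathbb P(M_x>w)=y(w)^{r_x}.$$
Always $r_x\ge4$, and $r_x\le6$ if $G$ is regular.

Let $\hat s_m$ be the empirical tail of $Y_1,\dots,Y_m$, and put $\varepsilon_m=m^{-3/10}$. Let $A$ be the event that
$$\big|\sqrt{\hat s_m(w)}-y(w)\big|\le\varepsilon_m\quad\text{for all }m\text{ and }w.$$
We may write $\hat s_m(w)=\hat G_m(s(w))$, where $\hat G_m(u)$ is the fraction of $m$ independent uniform variables below $u$. For each $u$, we have $\mathbb E(\sqrt{\hat G_m(u)}-\sqrt u)^2\le1/m$. Apply Chebyshev's inequality on a grid of mesh at most $\varepsilon_m/2$ in $\sqrt u$, and use monotonicity between grid points. This gives
$$\mathbb P(A^c)\le\sum_m\frac{C}{m\varepsilon_m^3}\le Cn_0^{-1/10}.$$

Let $\tau_m(x)$ be the largest of 1 and the numbers
$$\int_0^\infty\big(\sqrt{\hat s_{m'}(w)}-\varepsilon_{m'}\big)_+^{r_x}\,dw,\qquad n_0\le m'\le m,$$
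where $m'$ is a power of two. It is nondecreasing in $m$, and $\tau_m\le\mu$ on $A$.

For $0\le y\le1$ and $r\ge4$, if either $y\le1/2$ or $r\le6$, then
$$y^r\le2(y-2\varepsilon)_+^r+C\varepsilon^4.$$
Indeed, if $y\ge4r\varepsilon$, use $(1-1/(2r))^r\ge1/2$. Otherwise $y^r\le(4r\varepsilon)^4y^{r-4}\le C\varepsilon^4$.

Integrating over $w\in[b,b+X]$, we obtain on $A$
$$\mathbb E\min\big((M_x-b)_+,X\big)\le2\tau_m(x)+C\varepsilon_m^4X, \tag{S6}$$
provided $y(b)\le1/2$ or $G$ is regular. The expectation here is over fresh noise.

**The start.** Make $n_0$ greedy steps. Let $B_0$ be the least power of two that is at least $\max(n_0,Y_1,\dots,Y_{n_0})$. These steps have total weight at most $n_0B_0$. On $A$ we have $y(B_0)\le\varepsilon_{n_0}\le1/2$.

Markov's inequality at a vertex of degree $\delta$ gives $s(w)\le(\mathbb W^*/w)^{1/3}$ for $w\ge\mathbb W^*$. Thus $B_0\le C_\eta\mathbb W^*$ except with probability $\eta/4$.

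Now run epochs with $B=B_0,2B_0,\dots$, as follows.

**Irregular graphs.** Take $a^-=1$ and $a^+=B$, and use the latest toll $\tau_m$. Interrupt the current round whenever the total number of steps reaches a power of two. Abandon the epoch if $\max_x\tau_m(x)>B/2$.

Every charge is at least 1. The number of steps up to the end of epoch $B$ is therefore at most $n_0+CB\log(2B)$, which is at most $B^2$ because $B\ge n_0$ is large. So there are at most $2\Lambda$ interruptions. On $A$, an epoch with $B\ge10^5\mathbb W^*$ is never abandoned, and all its rounds have adequate parameters.

**Regular graphs.** Here $\tau_m$ is a single number. Before epoch $B$, walk greedily while $n\tau_m<B$, where $n$ is the number of steps so far and $\tau_m$ is the latest toll. Charge these steps $\tau_m$ each. By monotonicity their total charge is at most $2B$.

Then fix $\tau=\tau_m$ for the epoch. Note that $B\le2m\tau$. Let $a^-$ be the largest power of two not exceeding $\tau$, and put $a^+=2^Ja^-$ for a large absolute constant $J$. Skip the epoch if $2a^+>B$.

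On $A$, inequality (S6) with $b=0$ and $X=B$ gives $\mathbb E\min(M_x,B)\le C\tau\le a^+/2$. Hence, on $A$, every epoch with $B\ge C\mathbb W^*$ is played with adequate parameters. Here $\Lambda=J+1$, and the epoch lasts at most $CB/\tau\le Cm$ steps.

**The route weight.** In both cases, at most $Cm$ steps use the toll $\tau_m$. By Lemma 3, there is a deterministic power of two $B_1\le C_\eta\mathbb W^*$ such that, except with probability $\eta/2+\mathbb P(A^c)$, the event $A$ holds, $B_0\le B_1$, and $t$ is reached by the end of epoch $B_1$.

The total charge up to that point is at most a deterministic number $\Gamma$. We may take $\Gamma=CB_1\log(2B_1)$ in general and $\Gamma=CB_1$ for regular graphs.

By (4), each step after the first $n_0$ has weight at most three times its charge plus $(M_x-b)_+$. Here $b$ is the current budget in the irregular case, and $b=0$ in the regular case. Let $D$ be the sum of the terms $(M_x-b)_+$ up to the end of epoch $B_1$.

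At each step, (S6) requires only the conditions of $A$ that concern observations already made. We may therefore sum it conditionally over the steps:
$$\mathbb E[\min(D,X)\mathbf 1_A]\le2\Gamma+CX\sum_m m\varepsilon_m^4\le2\Gamma+CXn_0^{-1/5}.$$
With $X=16\Gamma/\eta$, this gives $\mathbb P(D\ge X,\ A)\le\eta/8+Cn_0^{-1/5}$.

For large $n_0$, the exceptional probabilities add up to at most $\eta$. Outside these events the route weight is at most $n_0B_1+3\Gamma+X$, which is the bound claimed in each case. ∎
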